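\documentclass[envcountsect,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\aeq}{=_{\downarrow}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\AC}{\mathit{AC}}
\newcommand{\ACh}{\mathit{ACh}}
\newcommand{\ACUNh}{\mathit{ACUNh}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\tm}[1]{\langle #1\rangle}

\title{A Single Automaton for Asymmetric Unification Modulo XOR with a
Homomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Single Automaton for Asymmetric ACUNh-Unification}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lynch, Marshall, Meadows, Narendran and Ravishankar studied asymmetric
unification for xor with a homomorphism, ACUNh, with irreducibility taken
modulo associativity, commutativity and the homomorphism law. They showed
that finite automata represent all normalized solutions of a problem with
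constants, constant restrictions and disequalities. They then used a
combination algorithm to obtain decidability and complete sets of unifiers
for problems with free function symbols. We give a short, self-contained
proof of these results from one construction. Our automaton reads the
summands of a solution one at a time, inner ones first. In this order the
laws of free function symbols are regular conditions, so no combination
algorithm is needed, and non-ground solutions need no separate treatment.
The construction also places the decision problem in PSPACE.
\end{abstract}

\section{Introduction}

An asymmetric equation $s \aeq t$ asks for a unifier of $s$ and $t$ under
which $t$ stays irreducible. Such equations were introduced
in~\cite{Erbatur13} for the symbolic analysis of cryptographic protocols,
where keeping terms in normal form allows the search space to be pruned. We
consider $\ACUNh$, the theory of \emph{xor} with a homomorphism $h$,
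presented by rewrite rules modulo the theory $\ACh$ of associativity,
commutativity and $h(x+y)\approx h(x)+h(y)$. Passing to unification
problems in the background theory does not help here, since
$\ACh$-unification is undecidable~\cite{Narendran96}.

Lynch, Marshall, Meadows, Narendran and Ravishankar~\cite{Lynch19} solved
the problem with automata. Their main theorem (Theorem~4.3 there)
represents the normalized solutions of a problem with constants, linear
constant restrictions and disequalities by a regular language. They also
decide ground solvability over given constants (Theorem~3.1), and they
obtain a decision procedure and complete sets of unifiers in the presence
of free function symbols (Theorems~5.1 and~5.2). Their argument has several
layers. Convergence of the rewrite system is proved by a series of
rewriting lemmas. One family of automata decides ground solvability, and a
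second generates ground solutions. Non-ground solutions are recovered by
adding a constant, generalizing and checking. Free function symbols are
added by adapting the combination algorithm of~\cite{Erbatur14}, whose
correctness proof is imported.

In this paper we derive all these results from four short lemmas and the
product construction for finite automata. A term in normal form is a sum of
monomials $h^i(\alpha)$, where the atom $\alpha$ is a variable or has a
free symbol at its root. The automata of~\cite{Lynch19} advance by the
exponent $i$, over a set of constants fixed beforehand. We list the
monomials \emph{atom after atom, smaller atoms first}, and record for each
one the subterms of the problem to whose value it belongs. A finite
alphabet then accommodates any number of atoms, variables included. For a
free symbol $f$, the occurs check says that the monomials of $r$ are listed
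before the atom $f(r)$, and the decomposition rule says that $f(r)$ and
$f(s)$ have the same position exactly when $r$ and $s$ have the same
positions. An automaton can check both. Our encoding of solutions thus
differs from that of~\cite{Lynch19}, and it gives one regular language even
when free function symbols are present.

Several ingredients are known. Treating terms as sets of monomials is the
usual view of $\ACUNh$ as linear algebra over $\mathbb{Z}_2[h]$,
see~\cite{Guo00}. Coding finite sets as tracks of a word goes back to
B\"uchi~\cite{Buchi60} and Elgot~\cite{Elgot61}. With $h$ as successor,
this was applied to $\ACUNh$-unification and disunification
in~\cite{Lafourcade06}, and to ground asymmetric unification, with
background theory $\AC$, in~\cite{Ravishankar17}. Our tests for $+$ and $h$
are those of~\cite{Ravishankar17,Lynch19}. Using sets of subterms as
letters follows the translation of temporal formulas into
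automata~\cite{Vardi86}. Identifying and ordering the subterms with a free
root is the idea behind the combination
methods~\cite{SchmidtSchauss89,Baader96,Erbatur14}. Our contribution is to
let the positions of the word carry this identification and this order. No
result of these papers is used in the proofs.

\subsection{Outline}
Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:values}
characterizes the irreducible terms. Section~\ref{sec:automaton} constructs
the automaton and proves the main theorem. Section~\ref{sec:consequences}
reads off the decision procedures, and Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}

Our terminology follows~\cite{Baader01}. Terms are built from variables,
the symbols $+$, $h$, $0$, and a set $\Omega$ of free function symbols. A
\emph{constant} is a nullary symbol of $\Omega$. The theory $\ACh$ consists
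of the identities
\[
(x+y)+z\approx x+(y+z),\qquad x+y\approx y+x,\qquad
h(x+y)\approx h(x)+h(y),
\]
of which the first two form $\AC$. We obtain $\ACUNh$ by adding the rules
\[
x+x\to 0,\qquad x+0\to x,\qquad x+(y+x)\to y,\qquad h(0)\to 0,
\]
called $R_2$ in~\cite{Lynch19}. A rewrite step with a rule $l\to r$
replaces a subterm that is $\ACh$-equal to an instance $l\sigma$ by
$r\sigma$. A term is \emph{irreducible} if no step applies to it.

Rewriting terminates. As in~\cite{Lynch19}, give $0$ and the variables
weight $1$, let $+$ add weights and let $h$ double them. Let a free symbol
add $1$ to the total weight of its arguments. Then $\ACh$ preserves the
weight and every step lowers it. We write $t\nf$ for a normal form of $t$.
A substitution $\sigma$ is \emph{normalized} if every $x\sigma$ is
irreducible.

\begin{definition}\label{def:problem}
A \emph{problem} $P$ is a finite set of constraints of the three kinds
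below, where the third kind is allowed only if $\Omega$ consists of
constants. A \emph{solution} is a normalized substitution $\sigma$ on
$\Var(P)$ such that
\begin{enumerate}
\item for each \emph{asymmetric equation} $s\aeq t$, we have
$s\sigma=_{\ACUNh}t\sigma$ and $(t\nf)\sigma$ is irreducible;
\item for each \emph{disequality} $s\neq t$, we have
$s\sigma\neq_{\ACUNh}t\sigma$;
\item for each \emph{constant restriction} $c\notin x$, the constant $c$
does not occur in $x\sigma$.
\end{enumerate}
A set of solutions is \emph{complete} if every solution is, on $\Var(P)$,
an $\ACh$-instance of one of its members.
\end{definition}

This covers both classes of problems treated in~\cite{Lynch19}. A linear
constant restriction is a set of constraints of the third kind, and an
ordinary equation between $s$ and $t$ can be written $s+t\aeq 0$. Asking
for normalized substitutions does not affect solvability. Indeed,
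normalizing $\sigma$ preserves conditions 1--3, since the images of the
variables of $t\nf$ are already irreducible and rewriting introduces no
constants.

\section{Irreducibility via Sets of Monomials}\label{sec:values}

We define three notions by simultaneous recursion. An \emph{atom} is a
variable or an expression $f(V_1,\dots,V_k)$, where $f\in\Omega$ has arity
$k\ge0$ and the $V_i$ are values. A \emph{monomial} is an expression
$h^i(\alpha)$, where $\alpha$ is an atom and $i\geq 0$; we identify
$h^0(\alpha)$ with $\alpha$. A \emph{value} is a finite set of monomials.
Writing $\sd$ for symmetric difference, we give each term $t$ a value
$[t]$:
\begin{equation}\label{eq:value}
\begin{gathered}
{[x]}=\{x\},\qquad [0]=\emptyset,\qquad [r+s]=[r]\sd[s],\\
{[h(r)]}=\{h(m)\mid m\in[r]\},\qquad
[f(r_1,\dots,r_k)]=\{f([r_1],\dots,[r_k])\}.
\end{gathered}
\end{equation}
These operations satisfy the identities of $\ACUNh$, so $\ACUNh$-equal
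terms have the same value. In the other direction, read every set as the
sum of its elements, and the empty set as $0$. This turns monomials and
values into terms, determined up to $\AC$. The term obtained from a value
$V$ is written $\tm{V}$, and its value is $V$.

\begin{definition}
A term is \emph{clean} if $[r]$ is nonempty for each of its subterms
$h(r)$, and $[r]$, $[s]$ are nonempty and disjoint for each of its subterms
$r+s$.
\end{definition}

Every term $\tm{V}$ is clean, and so is every subterm of a clean term.

\begin{lemma}\label{lem:clean}
A term $t$ is irreducible if and only if it is clean, and in that case
$t=_{\ACh}\tm{[t]}$.
\end{lemma}

\begin{proof}
A clean term $t$ satisfies $t=_{\ACh}\tm{[t]}$ by induction on $t$: at $+$
we join two nonempty sums with no common summand, and at $h$ we distribute
over a nonempty sum.

The identities of $\ACh$ preserve cleanness. Each of $(r+s)+u$ and
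$r+(s+u)$ is clean exactly when $r,s,u$ are clean and have nonempty,
pairwise disjoint values. Each of $r+s$, $s+r$, $h(r+s)$ and $h(r)+h(s)$ is
clean exactly when $r,s$ are clean and have nonempty, disjoint values. The
context is unaffected because values are preserved. As no instance of a
left-hand side of a rule is clean, clean terms are irreducible.

If $t$ is not clean, take a minimal subterm that is not clean. It has the
form $h(r)$ or $r+s$, with clean arguments. An argument with empty value is
$\ACh$-equal to $0$, and then $h(0)\to0$ or $x+0\to x$ applies. Otherwise
the subterm is $r+s$, and $[r]$, $[s]$ share a monomial $m$. Then $r+s$ is
$\ACh$-equal to $m+m$ or to some $m+(u+m)$, and again a rule applies.
\qed
\end{proof}

It follows that $t\nf=_{\ACh}\tm{[t]}$ for every term $t$, and hence that
\begin{equation}\label{eq:word}
s=_{\ACUNh}t\quad\text{if and only if}\quad [s]=[t].
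\end{equation}
The proof also shows that irreducibility is invariant under $\ACh$. So we
may take $t\nf=\tm{[t]}$ in Definition~\ref{def:problem}.

\section{An Automaton for All Solutions}\label{sec:automaton}

Fix a problem $P$. Let $S$ consist of all subterms of the terms in $P$ and
of the terms $t\nf$ for $s\aeq t$ in $P$. Our letters are the subsets of
$S\cup\{\bullet\}$, where $\bullet$ is a marker. For a word
$w=w_1\cdots w_n$ and $t\in S$, put
\[
t^w=\{p\mid t\in w_p\}\subseteq\{1,\dots,n\}.
\]
A position $p$ is a \emph{start} if $\bullet\in w_p$. Its \emph{block}
consists of $p$ and the following positions up to, but not including, the
next start, or up to the end of the word if there is none.

\begin{definition}\label{def:describes}
The word $w$ \emph{describes} a substitution $\sigma$ if there are pairwise
distinct monomials $m_1,\dots,m_n$ such that
\begin{description}
\item[(D1)] if $p$ is a start then $m_p$ is an atom, and otherwise $p>1$
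and $m_p=h(m_{p-1})$;
\item[(D2)] $[t\sigma]=\{m_p\mid p\in t^w\}$ for all $t\in S$.
\end{description}
\end{definition}

\begin{example}
The problem $h(x)+f(y)\aeq x+v$ has the solution
$\{y\mapsto z,\ x\mapsto f(z)+h(f(z)),\ v\mapsto h^2(f(z))\}$. It is
described by the following word of four letters, shown one letter per row.
\[
\setlength{\arraycolsep}{4pt}
\begin{array}{c|l|cccccccc}
p & m_p & \bullet & y & f(y) & x & h(x) & v & h(x)+f(y) & x+v\\ \hline
1 & z         & 1&1&0&0&0&0&0&0\\
2 & f(z)      & 1&0&1&1&0&0&1&1\\
3 & h(f(z))   & 0&0&0&1&1&0&1&1\\
4 & h^2(f(z)) & 0&0&0&0&1&1&1&1
\end{array}
\]
\end{example}

The next definition restates the equations~\eqref{eq:value} for sets of
positions.

\begin{definition}\label{def:table}
A word $w$ is a \emph{table} if it is empty or begins with a start, and the
following conditions hold whenever the terms named in them belong to $S$.
\begin{description}
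\item[(T1)] $0^w=\emptyset$ and $(r+s)^w=r^w\sd s^w$.
\item[(T2)] $h(r)^w=\{p+1\mid p\in r^w\}$, and this set contains no start.
\item[(T3)] If $u=f(r_1,\dots,r_k)$ with $f\in\Omega$, then $u^w=\{p\}$ for
a start $p$, and $r_i^w\subseteq\{1,\dots,p-1\}$ for all $i$.
\item[(T4)] If $u=f(r_1,\dots,r_k)$ and $v=g(s_1,\dots,s_l)$ with
$f,g\in\Omega$, then $u^w=v^w$ if and only if $f=g$ and $r_i^w=s_i^w$ for
all $i$.
\end{description}
\end{definition}

We first pass from substitutions to tables, and then back.

\begin{lemma}\label{lem:encode}
Every substitution $\sigma$ is described by a table.
\end{lemma}

\begin{proof}
Take the atoms $\alpha$ for which some $h^j(\alpha)$ belongs to some
$[t\sigma]$ with $t\in S$, and order them by nondecreasing size as terms.
For each in turn, list $\alpha,h(\alpha),\dots,h^j(\alpha)$ with the
largest such $j$. Call the whole list $m_1,\dots,m_n$. Put $\bullet$ in
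$w_p$ if $m_p$ is an atom, and put $t\in S$ in $w_p$ if
$m_p\in[t\sigma]$. Then $w$ describes $\sigma$.

The conditions on a table follow from~\eqref{eq:value}. For (T1) and (T4)
we only need the $m_p$ to be distinct. For (T2), if $h(m_p)$ is listed,
then it is $m_{p+1}$ and is not an atom. For (T3), the only member of
$[u\sigma]$ is the atom $f([r_1\sigma],\dots,[r_k\sigma])$. The monomials
of $[r_i\sigma]$ have smaller atoms, so they are listed before it.
\qed
\end{proof}

\begin{lemma}\label{lem:decode}
From a table $w$ one can compute a normalized substitution $\sigma_w$
described by $w$. Every normalized substitution described by $w$ is an
$\ACh$-instance of $\sigma_w$ on $\Var(P)$.
\end{lemma}

\begin{proof}
Let $z_1,z_2,\dots$ be fresh variables, and write $m(I)$ for
$\{m_q\mid q\in I\}$. Define, from left to right,
\[
m_p=\begin{cases}
h(m_{p-1}) & \text{if $p$ is not a start,}\\
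f(m(r_1^w),\dots,m(r_k^w)) &
   \text{if $f(r_1,\dots,r_k)\in w_p$ with $f\in\Omega$,}\\
z_p & \text{otherwise.}
\end{cases}
\]
By (T3), the second case occurs only at starts and uses only earlier
monomials. By (T4), it does not depend on the term chosen in $w_p$.
Condition (D1) holds by construction.

The $m_p$ are distinct. Otherwise let $p$ be least with $m_p=m_q$ for some
$q<p$. By (D1), either both positions are starts or neither is. If neither
is, then $m_{p-1}=m_{q-1}$, against the choice of $p$. If both are, then,
as $z_p\neq z_q$, both fall under the second case. So there are
$f(r_1,\dots,r_k)\in w_p$ and $f(s_1,\dots,s_k)\in w_q$ with
$m(r_i^w)=m(s_i^w)$ for all $i$. All these sets of positions lie below $p$,
where the monomials are distinct. Hence $r_i^w=s_i^w$ for all $i$, and (T4)
gives $p=q$, a contradiction.

Put $x\sigma_w=\tm{m(x^w)}$ for $x\in\Var(P)$. These terms are clean, so
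$\sigma_w$ is normalized. Now $[t\sigma_w]=m(t^w)$ follows by induction on
$t\in S$. For $0$ and $+$ use (T1) and distinctness, for $h$ use (T2), and
for a free symbol use (T3) and the second case above. Thus $w$ describes
$\sigma_w$.

Finally, let $w$ describe a normalized $\theta$ by means of
$m'_1,\dots,m'_n$. Read monomials as terms, and let $\delta$ send each
$z_p$ used above to $m'_p$. Then $m_p\delta=_{\AC}m'_p$ by induction on
$p$. The first case follows from (D1), and the third is trivial. In the
second, (D2) gives $m'_p=f(m'(r_1^w),\dots,m'(r_k^w))$, so corresponding
arguments of $m_p$ and $m'_p$ are sums over the same earlier positions.
Summing over $p\in x^w$ and using Lemma~\ref{lem:clean}, we get
$x\sigma_w\delta=_{\AC}\tm{[x\theta]}=_{\ACh}x\theta$.
\qed
\end{proof}

Whether a substitution is a solution can be seen from any table that
describes it.

\begin{lemma}\label{lem:test}
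Let a table $w$ describe a normalized substitution $\sigma$. Then $\sigma$
is a solution of $P$ if and only if the following conditions hold.
\begin{description}
\item[(C1)] $s^w=t^w$ for each $s\aeq t$ in $P$, and $s^w\neq t^w$ for each
$s\neq t$ in $P$.
\item[(C2)] For each $s\aeq t$ in $P$, the set $r^w$ is nonempty for every
subterm $h(r)$ of $t\nf$, and $r^w$, $u^w$ are nonempty and disjoint for
every subterm $r+u$ of $t\nf$.
\item[(C3)] For each $c\notin x$ in $P$, the set $x^w$ avoids the block of
the start in $c^w$.
\end{description}
\end{lemma}

\begin{proof}
Since the $m_p$ are distinct, values $[t\sigma]$ with $t\in S$ are equal,
empty or disjoint exactly when the corresponding sets $t^w$ are. So
by~\eqref{eq:word}, (C1) expresses the required equalities and
disequalities. The images of the variables are clean, so (C2) says that
each $(t\nf)\sigma$ is clean, that is, irreducible. If $\Omega$ consists of
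constants, then by Lemma~\ref{lem:clean}, $c$ occurs in $x\sigma$ exactly
when $[x\sigma]$ contains some $h^i(c)$. The $m_p$ of this form are those
in the block named in (C3).
\qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
From a problem $P$, as in Definition~\ref{def:problem}, one can construct a
deterministic finite automaton $M_P$, accepting only tables, such that
\begin{enumerate}
\item a normalized substitution is a solution of $P$ if and only if it is
described by a word in $L(M_P)$;
\item $\{\sigma_w\mid w\in L(M_P)\}$ is a complete set of solutions of $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ be the set of tables satisfying (C1)--(C3). With $L$ in place of
$L(M_P)$, item~1 follows from Lemmas~\ref{lem:encode} and~\ref{lem:test},
and item~2 then follows from Lemma~\ref{lem:decode}. It remains to
recognize $L$. Its definition is a Boolean combination of the tests below.
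Each has a deterministic automaton with at most three states, a dead state
included.
\begin{itemize}
\item \emph{Every letter has a given property.} This covers (T1), the
second half of (T2), and the equality, emptiness and disjointness of sets
$t^w$. Conditions (T4), (C1) and (C2) are Boolean combinations of such
tests.
\item \emph{The first letter, if there is one, contains $\bullet$.}
\item \emph{The first half of (T2).} Keep a bit, initially off, telling
whether the previous letter contains $r$. The current letter must contain
$h(r)$ exactly when the bit is on, and the bit must be off at the end.
\item \emph{(T3).} This says $w\in B_0^*B_1B_2^*$. Here $B_0$ is the set of
letters without $u$, the letters of $B_1$ contain $u$ and $\bullet$ but no
$r_i$, and those of $B_2$ contain none of $u,r_1,\dots,r_k$.
\item \emph{(C3).} Keep a bit telling whether the letter at the latest
start, possibly the current position, contains $c$. While the bit is on, no
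letter may contain $x$.
\end{itemize}
Let $M_P$ be the product of these automata, with accepting states given by
the Boolean combination.
\qed
\end{proof}

\section{Decision Procedures and Sets of Unifiers}\label{sec:consequences}

Theorem~\ref{thm:main} already allows free function symbols, so the results
obtained by combination in~\cite[Section~5]{Lynch19} are immediate.

\begin{corollary}\label{cor:general}
Solvability of problems, with arbitrary free function symbols, is decidable
in polynomial space. A possibly infinite complete set of solutions can be
effectively enumerated.
\end{corollary}

\begin{proof}
The problem $P$ is solvable if and only if $L(M_P)\neq\emptyset$, and
enumerating $L(M_P)$ enumerates a complete set. For the space bound, note
that $\tm{[t]}$ arises from $t$ by distributing $h$ and deleting summands.
It has at most quadratic size and is computable bottom-up in polynomial
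time. So letters have polynomial size and $M_P$ has polynomially many
factors. Guess an accepted word letter by letter, storing only the current
state of each factor. This takes nondeterministic polynomial space, which
equals deterministic polynomial space~\cite{Savitch70}.
\qed
\end{proof}

Suppose next that $\Omega$ consists of constants, the setting
of~\cite[Theorem~4.3]{Lynch19}. Every atom is then a variable or a
constant, and every constant of $P$ occupies its own start. So the
substitution $\delta$ in the proof of Lemma~\ref{lem:decode} replaces the
$z_p$ by pairwise distinct atoms, each a variable or a constant not in $P$.
Conversely, any such replacement keeps the $m_p$ distinct and preserves
(D1) and (D2). Hence \emph{the solutions of $P$ are, modulo $\ACh$, exactly
the $\sigma_w$ with $w\in L(M_P)$ and their renamings of this kind}. Ground
solutions are singled out by two more regular conditions.

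\begin{corollary}\label{cor:ground}
Let $\Omega$ be a given finite set of constants. It is decidable whether a
problem has a ground solution, and whether it has infinitely many ground
solutions modulo $\ACh$.
\end{corollary}

\begin{proof}
Add $c\aeq c$ to $P$ for each $c\in\Omega$. Let $L'$ be the regular set of
words in $L(M_P)$ in which the letter at every start contains a constant
and no block ends with the empty letter. For $w\in L'$ the solution
$\sigma_w$ is ground. Conversely, for a ground solution $\sigma$, the table
$w$ built in Lemma~\ref{lem:encode} lies in $L'$, and
$\sigma=_{\ACh}\sigma_w$ by Lemma~\ref{lem:decode}. A word of $L'$
describing $\sigma$ has one block for each constant, and is determined by
$\sigma$ and the order of these blocks. So it suffices to test whether $L'$
is nonempty and whether it is infinite.
\qed
\end{proof}

Infinite complete sets cannot be avoided. The following statement and its
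example are from~\cite[Theorem~4.4]{Lynch19}. With Lemma~\ref{lem:clean}
the example can be solved by hand.

\begin{theorem}
The problem $h(x)+b\aeq x+y$, where $b$ is a constant, has no finite
complete set of solutions.
\end{theorem}

\begin{proof}
A normalized $\sigma$ is a solution exactly when $X=[x\sigma]$ and
$Y=[y\sigma]$ are nonempty and disjoint with union
$\{b\}\cup\{h(m)\mid m\in X\}$. Then every member of $X$ is $b$ or is
$h(m)$ for some $m\in X$. Hence $X=\{b,\dots,h^{n-1}(b)\}$ and
$Y=\{h^n(b)\}$ for some $n\geq1$, and every $n\geq 1$ gives a solution. All
solutions are therefore ground, and a complete set must contain one for
each $n$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have represented the normalized asymmetric $\ACUNh$-unifiers of a
problem, for the background theory $\ACh$, by a product of automata with at
most three states each. Because monomials are listed atom by atom, the same
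construction deals with variables, constants and free function symbols. It
yields both decidability and complete sets of unifiers.

The exact complexity of the decision problem was left open
in~\cite{Lynch19}. Corollary~\ref{cor:general} gives an upper bound, and we
have not addressed lower bounds. Another question raised there concerns a
homomorphism over an Abelian group. Our letters record one bit per subterm,
whereas the coefficient of a monomial would then be an arbitrary integer,
so that case needs a further idea.

\end{document}
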